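\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short convergence proof of the adaptive smoothing mini-batch stochastic accelerated gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang introduced the adaptive smoothing mini-batch stochastic accelerated gradient (AdaSMSAG) method for constrained nonsmooth convex stochastic composite optimization. We give a short, self-contained proof of their convergence theorem, with the same assumptions, stepsizes and constants. After a shift by constants, the smoothed objectives decrease pointwise, and a single telescoping sum bounds both the smoothed gap and the true gap. The original proof relies on a stepsize condition that fails at the first iteration. We avoid this condition by treating the first two iterations together.
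\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad f(x)=E[F(x,\xi)],\quad h(x)=E[H(x,\xi)].
\end{equation}
The set $X\subseteq\mathbb R^n$ is closed and convex, $f$ and $h$ are convex on $X$, and $\nabla f$ is $L_f$-Lipschitz on $X$. The function $h$ may be nonsmooth, and $X$ may be unbounded. We fix an optimal solution $x^*$. Smoothing methods replace $h$ by a smooth approximation $\tilde h_\mu$ and take gradient steps on $\tilde\psi_\mu:=f+\tilde h_\mu$.

For deterministic problems with a max structure, Nesterov \cite{Nes} obtained the iteration complexity $O(1/\epsilon)$ with a fixed $\mu$. Methods that decrease $\mu$ at every iteration were developed in \cite{BH,OAS,TD}. For stochastic problems, Lan \cite{Lan} combined acceleration with stochastic approximation. Ouyang and Gray \cite{OG} added a decreasing smoothing parameter, and Jalilzadeh et al.\ \cite{JSBG} used growing batches.

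The AdaSMSAG method of Wang and Zhang \cite{WZ} allows constraints and general smoothing functions; see \cite{WZ2} for a later variant. In the notation recalled in Sections 2 and 3, their main result \cite[Theorem 1]{WZ} states that the choice
\begin{equation}\label{theta}
\theta=2L_f+\frac{(c+2)L}{c\mu_0}
\end{equation}
gives, for all $k\ge1$,
\begin{equation}\label{goal}
E\big[\tilde\psi_{\mu_k}(y_k)-\tilde\psi_{\mu_k}(x^*)\big]
\le\frac{\theta D_0^2}{k}+\frac{2\kappa c\mu_0}{k}\ln(k+c)+\frac{\sigma^2c\mu_0}{2mL}.
\end{equation}
The only proof we know of is the original one. Like the analysis in \cite{OG}, it follows the smoothed gap and corrects for each change of $\mu$. It passes through five lemmas and a proposition. It also requires $2L_k\le k\theta$ for every $k\ge1$, whereas \eqref{theta} gives $2L_1-\theta=L/\mu_0>0$.\footnote{Our numbering refers to the version of \cite{WZ} in which $\mu_0$ is arbitrary. Another arXiv version fixes $\mu_0=cL/L_f$ and $\theta=6L_f$, for which the condition holds. Theorem \ref{thm} covers both versions.} Its one-step estimate can in fact fail at $k=1$.

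We prove \eqref{goal} for every $\theta\ge L_f+(c+2)L/(c\mu_0)$, which includes \eqref{theta}. The proof works with the functions $\tilde\psi_{\mu_k}+\kappa\mu_k-\psi^*$. They decrease with $k$ and dominate both the smoothed gap and the true gap. Hence we need no correction when $\mu$ changes, and no conversion from one gap to the other. Under the stepsize condition used in \cite{WZ}, the proof consists of adding two projection inequalities and summing over $k$. One further inequality, Lemma \ref{centroid}, handles the start of the method when that condition fails.

Several ingredients are borrowed. Adding $\kappa\mu$ to obtain monotonicity is a device used by Bian and Chen \cite{BC}. Comparing $y_k$ with a convex combination that involves $z_k$ is the classical argument for accelerated methods \cite{Nes,Tseng,AO}, and is also used in \cite{WZ}. We handle the noise as Ghadimi, Lan and Zhang \cite{GLZ} do. The matrix step in Lemma \ref{centroid} is the one behind the Baillon--Haddad theorem; see \cite{PV}. We have not seen Lemma \ref{centroid} itself, or the two-iteration start, elsewhere.

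Gradients are supplied by a stochastic first-order oracle, which is called with independent samples. As in \cite{WZ}, we assume the following.

\begin{assumption}\label{ass}
There is $\sigma>0$ such that, for each smoothing parameter $\mu$ and each $x\in X$, the oracle output $\nabla\tilde\Psi_\mu(x,\xi)$ satisfies
\[
E\big[\nabla\tilde\Psi_\mu(x,\xi)\big]=\nabla\tilde\psi_\mu(x),\qquad
E\big\|\nabla\tilde\Psi_\mu(x,\xi)-\nabla\tilde\psi_\mu(x)\big\|^2\le\sigma^2 .
\]
\end{assumption}

Section 2 recalls smoothing functions and gives two inequalities for smooth convex functions. Section 3 states the method and proves its convergence. Section 4 shows by an example why the first iteration needs separate treatment.

Norms and inner products are Euclidean, and $P_X$ is the projection onto $X$. We call a function $M$-smooth if its gradient is $M$-Lipschitz on $X$.

\section{Preliminaries}

We assume that $\tilde h_\mu$ is a smoothing function in the sense of \cite[Definition 1]{WZ}.

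\begin{definition}\label{def}
A family $\tilde h_\mu$, $\mu\in(0,\bar\mu]$, of continuously differentiable functions on $X$ is a smoothing function of $h$ if there are $\kappa,L>0$ such that, for all $x\in X$ and $\mu,\mu'\in(0,\bar\mu]$,
\begin{itemize}
\item[(i)] $\tilde h_\tau(z)\to h(x)$ as $z\to x$ and $\tau\downarrow0$;
\item[(ii)] $\tilde h_\mu$ is convex on $X$;
\item[(iii)] $|\tilde h_\mu(x)-\tilde h_{\mu'}(x)|\le\kappa|\mu-\mu'|$;
\item[(iv)] $\tilde h_\mu$ is $(L/\mu)$-smooth.
\end{itemize}
\end{definition}

Letting $\mu'\downarrow0$ in (iii) gives $|\tilde\psi_\mu-\psi|\le\kappa\mu$ on $X$.

Let $\phi$ be convex and $M$-smooth on $X$. Adding the descent inequality from $x$ to $y$ and the gradient inequality from $x$ to $u$ gives
\begin{equation}\label{basic}
\phi(y)-\phi(u)\le\ip{\nabla\phi(x)}{y-u}+\frac M2\|y-x\|^2\qquad(x,y,u\in X).
\end{equation}
Applying this at the centroid of the three points yields a variant.

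\begin{lemma}\label{centroid}
If $\phi$ is convex and $M$-smooth on $X$, then
\[
\phi(y)-\phi(u)\le\ip{\nabla\phi(x)}{y-u}+\frac M6\|2y-x-u\|^2\qquad(x,y,u\in X).
\]
\end{lemma}

\begin{proof}
Work in the affine hull of $X$. By continuity we may assume that $x,y,u$ are interior points. Near their convex hull, mollification preserves convexity and the constant $M$, and approximates $\phi$ and $\nabla\phi$. So we may also assume that $\phi$ is $C^2$.

Let $w=(x+y+u)/3$, $a=w-x$ and $b=y-u$, so that $a+b=2(y-w)$. Averaging the Hessian over the segment $[x,w]$ gives a symmetric matrix $A$ with $0\preceq A\preceq MI$ and
\[
\ip{\nabla\phi(w)-\nabla\phi(x)}{y-u}=\ip{Aa}{b}\le\tfrac14\ip{A(a+b)}{a+b}\le M\|y-w\|^2 .
\]
Add \eqref{basic} with $w$ in place of $x$, and note that $\frac32\|y-w\|^2=\frac16\|2y-x-u\|^2$.
\end{proof}

\section{The AdaSMSAG method and its convergence}

With the parameters $\alpha_k=1/k$, $\beta_k=2L_k$, $\theta_k=\theta$ and $m_k=m$ of \cite[Theorem 1]{WZ}, the method reads as follows.

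\begin{algo}[AdaSMSAG \cite{WZ}]\label{alg}
Choose $y_0=z_0\in X$, positive integers $c$ and $m$, and $\theta,\mu_0>0$, with $\mu_0$ such that $\mu_1\le\bar\mu$ below. For $k=1,2,\dots$, draw samples $\xi_{k,1},\dots,\xi_{k,m}$ and set
\begin{gather*}
\mu_k=\frac{c\mu_0}{k+c},\qquad L_k=L_f+\frac{L}{\mu_k},\qquad x_k=\frac{(k-1)y_{k-1}+z_{k-1}}{k},\\
g_k=\frac1m\sum_{i=1}^m\nabla\tilde\Psi_{\mu_k}(x_k,\xi_{k,i}),\qquad
y_k=P_X\Big(x_k-\frac{g_k}{2L_k}\Big),\qquad z_k=P_X\Big(z_{k-1}-\frac{g_k}{\theta}\Big).
\end{gather*}
\end{algo}

Throughout this section, Assumption \ref{ass} holds and $\theta\ge L_2$. We write
\[
\phi_k=\tilde\psi_{\mu_k}+\kappa\mu_k-\psi^*,\qquad D_k^2=\frac{\|x^*-z_k\|^2}{2},\qquad
V_k=E\big[k\phi_k(y_k)+\theta D_k^2\big],\qquad \nu=\frac{\sigma^2c\mu_0}{2mL}.
\]
The gradients and $P_X$ are Lipschitz, so the iterates are square integrable by induction, and all expectations below are finite.

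The function $\phi_k$ is convex and $L_k$-smooth. Definition \ref{def}(iii) and $|\tilde\psi_\mu-\psi|\le\kappa\mu$ give
\begin{equation}\label{mono}
\psi-\psi^*\le\phi_{k+1}\le\phi_k\ \text{ on }X,\qquad 0\le\phi_k(x^*)\le2\kappa\mu_k .
\end{equation}
The ratio $L_k/k$ decreases to $L/(c\mu_0)$. In particular, $2L_k\le k\theta$ for $k\ge2$. The optimality conditions of the two projections give
\begin{align}
\ip{g_k}{y_k-v}&\le2L_k\ip{y_k-x_k}{v-y_k}\qquad(v\in X),\label{Y}\\
\ip{g_k}{z_k-x^*}&\le\theta\ip{z_k-z_{k-1}}{x^*-z_k}
=\theta(D_{k-1}^2-D_k^2)-\frac\theta2\|z_k-z_{k-1}\|^2.\label{Z}
\end{align}
The noise enters only through the next lemma.

\begin{lemma}\label{noise}
If a square integrable vector $q$ depends only on the first $k-1$ batches, then
\[
E\ip{\nabla\phi_k(x_k)-g_k}{y_k-q}\le\frac\nu k,\qquad E\ip{\nabla\phi_k(x_k)-g_k}{z_k-q}\le\nu .
\]
\end{lemma}

\begin{proof}
Given the first $k-1$ batches, $\delta=\nabla\phi_k(x_k)-g_k$ has mean zero and second moment at most $\sigma^2/m$. Thus neither expectation depends on $q$. Take for $q$ the point that the respective update would produce from the exact gradient. Since $P_X$ is nonexpansive, this point is within $\|\delta\|/(2L_k)$ of $y_k$, or within $\|\delta\|/\theta$ of $z_k$. The expectations are therefore at most $\sigma^2/(2mL_k)\le\nu/k$ and $\sigma^2/(mL_2)\le\nu$.
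\end{proof}

\begin{proposition}\label{step}
Suppose that $2L_k\le k\theta$. Let $p$ be $y_{k-1}$ or $x_k$, and put
\[
q=\frac{(k-1)p+x^*}{k},\qquad r=\frac{2L_k(k-1)^2}{k}\|p-y_{k-1}\|^2 .
\]
Then $V_k\le E\big[k\phi_k(q)+\theta D_{k-1}^2+r\big]+\nu$.
\end{proposition}

\begin{proof}
Let $v=((k-1)p+z_k)/k\in X$ and $e=y_k-x_k$. By \eqref{Y},
\[
\ip{g_k}{y_k-v}+\frac{L_k}2\|e\|^2\le2L_k\ip{e}{v-x_k}-\frac{3L_k}2\|e\|^2\le\frac{2L_k}3\|v-x_k\|^2 .
\]
We have $k(v-x_k)=(z_k-z_{k-1})+(k-1)(p-y_{k-1})$, and $\frac13\|a+b\|^2\le\frac12\|a\|^2+\|b\|^2$ for all vectors $a,b$. So after multiplication by $k$, the right side is at most $\frac\theta2\|z_k-z_{k-1}\|^2+r$. Adding \eqref{Z} and using $z_k-x^*=k(v-q)$, we get
\[
k\ip{g_k}{y_k-q}+\frac{kL_k}2\|e\|^2\le\theta(D_{k-1}^2-D_k^2)+r .
\]
By \eqref{basic} and Lemma \ref{noise}, the left side has expectation at least $kE[\phi_k(y_k)-\phi_k(q)]-\nu$.
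\end{proof}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and run Algorithm \ref{alg} with any $\theta\ge L_f+(c+2)L/(c\mu_0)$. Then, for every $k\ge1$, both $E[\tilde\psi_{\mu_k}(y_k)-\tilde\psi_{\mu_k}(x^*)]$ and $E[\psi(y_k)-\psi^*]$ are at most
\[
\frac{\theta D_0^2}{k}+\frac{2\kappa c\mu_0}{k}\ln(k+c)+\frac{\sigma^2c\mu_0}{2mL}.
\]
In particular, \eqref{goal} holds for the choice \eqref{theta}.
\end{theorem}

\begin{proof}
By \eqref{mono}, both gaps are at most $\phi_k(y_k)$, so it suffices to bound $E[\phi_k(y_k)]$.

\emph{The recursion.} Take $p=y_{k-1}$ in Proposition \ref{step}. Then $r=0$, and convexity and \eqref{mono} give $k\phi_k(q)\le(k-1)\phi_{k-1}(y_{k-1})+2\kappa\mu_k$. Hence
\begin{equation}\label{rec}
V_k\le V_{k-1}+2\kappa\mu_k+\nu\qquad(k\ge2).
\end{equation}

\emph{The start.} Take $k=2$ and $p=x_2=(y_1+z_1)/2$ in Proposition \ref{step}, so that $q=(x_2+x^*)/2$ and $r=L_2\|x_2-y_1\|^2$. By \eqref{mono} and Lemma \ref{centroid} with $(x,y,u)=(x_1,q,x^*)$,
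\[
2\phi_2(q)\le2\phi_1(q)\le4\kappa\mu_1+\ip{\nabla\phi_1(x_1)}{x_2-x^*}+\frac{L_1}3\|x_2-x_1\|^2 .
\]
Averaging the two bounds of Lemma \ref{noise} shows that replacing $\nabla\phi_1(x_1)$ by $g_1$ costs at most $\nu$ in expectation. Since $L_1\le L_2$, we obtain
\[
V_2\le4\kappa\mu_1+2\nu+E\Big[\ip{g_1}{x_2-x^*}+\theta D_1^2+L_2\big(\tfrac13\|x_2-x_1\|^2+\|x_2-y_1\|^2\big)\Big].
\]
Put $s=z_1-x_1$ and $t=2y_1-x_1-z_1$, and recall that $x_1=z_0$. Adding \eqref{Z} to one half of \eqref{Y} with $v=z_1$ gives
\[
\ip{g_1}{x_2-x^*}+\theta D_1^2\le\theta D_0^2-\frac\theta2\|s\|^2+\frac{L_1}4\big(\|s\|^2-\|t\|^2\big).
\]
Since $x_2-x_1=(3s+t)/4$ and $x_2-y_1=(s-t)/4$, we also have
\[
\tfrac13\|x_2-x_1\|^2+\|x_2-y_1\|^2=\tfrac14\|s\|^2+\tfrac1{12}\|t\|^2 .
\]
The total coefficients of $\|s\|^2$ and $\|t\|^2$ are $(L_1+L_2-2\theta)/4$ and $(L_2-3L_1)/12$. Neither is positive, because $L_1\le L_2\le\min\{\theta,2L_1\}$. Therefore
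\begin{equation}\label{start}
V_2\le\theta D_0^2+4\kappa\mu_1+2\nu .
\end{equation}

\emph{Summation.} For $k\ge2$, \eqref{rec} and \eqref{start} yield
\[
kE[\phi_k(y_k)]\le V_k\le\theta D_0^2+2\kappa c\mu_0\Big(\frac2{1+c}+\sum_{i=3}^k\frac1{i+c}\Big)+k\nu .
\]
The expression in parentheses is at most $1+\ln\frac{k+c}{2+c}\le\ln(k+c)$, as required.

For $k=1$, \eqref{Y} gives $\ip{g_1}{y_1-x^*}\le L_1D_0^2-\frac{L_1}2\|2y_1-x_1-x^*\|^2$. Lemma \ref{centroid} with $(x,y,u)=(x_1,y_1,x^*)$ and Lemma \ref{noise} then give $E[\phi_1(y_1)]\le L_1D_0^2+2\kappa\mu_1+\nu$. This suffices, because $L_1\le\theta$ and $1/(1+c)\le\ln(1+c)$.
\end{proof}

\begin{remark}
Suppose that $\theta\ge2L_1$, as the argument in \cite{WZ} requires. Then \eqref{rec} also holds for $k=1$, with $V_0=\theta D_0^2$, and the theorem follows at once from $\sum_{i=1}^k\mu_i\le c\mu_0\ln(1+k/c)$. Lemma \ref{centroid} and the choice $p=x_2$ are needed only for the smaller values of $\theta$, such as \eqref{theta}, that the original argument does not reach.
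\end{remark}

\begin{remark}
The case $k=1$ concerns a single projected gradient step. For functions that are convex and smooth on the whole space, sharp bounds for such steps are known, both without noise \cite{TV} and with noise \cite{CR}. They do not apply directly here, since a function that is convex and $M$-smooth on $X$ need not have an extension with the same properties \cite{Drori}.
\end{remark}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, let $N\ge1$ and $m=\big\lceil\sigma^2N/(4\kappa L\ln(N+c))\big\rceil$. Then
\[
E[\psi(y_N)-\psi^*]\le\frac{\theta D_0^2+4\kappa c\mu_0\ln(N+c)}{N}.
\]
For $m=\lceil\sigma^2N/(4\kappa L)\rceil$, the numerator can be replaced by $\theta D_0^2+2\kappa c\mu_0+2\kappa c\mu_0\ln(N+c)$.
\end{corollary}

\begin{proof}
The two batch sizes give $\nu\le2\kappa c\mu_0\ln(N+c)/N$ and $\nu\le2\kappa c\mu_0/N$, respectively.
\end{proof}

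\begin{remark}
Corollary \ref{cor} recovers the rate $O(\ln(N+c)/N)$ of \cite{WZ}. The statement printed as \cite[Corollary 1]{WZ} pairs the first batch size with the second numerator, because the last step of its proof omits the term $\nu$. We do not claim that pairing. The version of \cite{WZ} with $\theta=6L_f$ keeps this term and has the coefficient $4$, as above.
\end{remark}

\section{A numerical example}

At $k=1$, the proof in \cite{WZ} uses its Proposition 1 in the form
\begin{equation}\label{false}
E\big[\tilde\psi_{\mu_1}(y_1)-\tilde\psi_{\mu_1}(x^*)\big]\le\theta E\big[D_0^2-D_1^2\big]+\frac{\sigma^2}{2mL_1}.
\end{equation}
This inequality can fail under \eqref{theta}. Let $X=\{(a,b)\in\mathbb R^2:a+b\ge0\}$, $f=0$ and $h(a,b)=|a+b|+a^2/2$, so that $x^*=0$. On $X$ we may take $\tilde h_\mu(a,b)=a+b+a^2/2$ for all $\mu\in(0,1]$, with $L=1$. Use exact gradients, so that Assumption \ref{ass} holds for every $\sigma>0$.

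With $L_f=0$, $\mu_0=1$ and $c=8$, we have $L_1=9/8$ and $\theta=5/4$. Starting from $z_0=(0,2)$, the method gives
\[
g_1=(1,1),\qquad y_1=\big(-\tfrac49,\tfrac{14}9\big),\qquad z_1=\big(-\tfrac45,\tfrac65\big).
\]
The left side of \eqref{false} equals $98/81$, while $\theta(D_0^2-D_1^2)=6/5<98/81$. Thus \eqref{false} is false for small $\sigma$, and the original recursion cannot be started at $k=1$.

\section{Conclusion}

We have proved the convergence theorem of Wang and Zhang for the AdaSMSAG method with its stated constants, for a wider range of $\theta$, and for the true gap as well as the smoothed gap. Shifting the smoothed objectives reduces the analysis to the recursion \eqref{rec}. The centroid inequality starts this recursion at the second iteration, which closes the gap in the original proof without changing the method or its assumptions.

\end{document}
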